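# SMALL STEPS IN NOOR'S AUXILIARY PRINCIPLE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noor's algorithm for mixed variational inequalities with two strongly monotone Lipschitz operators is known to converge for steps in an interval $(\rho_-,\rho_+)$ bounded away from zero. We prove that, whenever this interval is nonempty, the algorithm converges linearly on all of $(0,\rho_+)$. If the condition number of the main operator is at least $3/\sqrt8\approx1.061$, this is the exact worst-case range, and we find the exact worst-case rate at every step in it. In the limiting case where Noor's interval has just become empty, small steps still give weak convergence, provided that a solution exists. In finite dimensions, stability of small steps characterizes subdifferentials among maximal monotone operators.

2020 *Mathematics Subject Classification.* 49J40, 47H05, 47J25.
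*Key words and phrases.* Variational inequalities, auxiliary principle, step size, exact rate of convergence.

## 1. Introduction and Formulation

The auxiliary principle of Glowinski, Lions and Trémolières [6] replaces a variational inequality by a sequence of simpler ones, governed by a step $\rho>0$. For classical strongly monotone problems every sufficiently small step gives convergence. Noor [12] applied the principle to inequalities in which the constraint is imposed on the image of the unknown under a second operator $g$. His result has an unusual feature: the step must be bounded *below* as well as above. In this paper we ask whether small steps can really fail. We show that they cannot, we determine how fast they converge, and we identify the property of the problem that is responsible.

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty convex set. Given $T,g,A:H\to H$ and $b:H\times K\to\mathbb R$, put $F=T-A$. We seek $u\in H$ with $g(u)\in K$ and

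$$\langle Fu,v-g(u)\rangle+b(u,v)-b(u,g(u))\ge0\qquad\text{for all }v\in K.\tag{1.1}$$

We make two assumptions on $b$.

(i) For each $u$, the function $\Phi_u$ equal to $b(u,\cdot)$ on $K$ and to $+\infty$ outside $K$ is convex and lower semicontinuous on $H$.

(ii) There is $\gamma\ge0$ such that, for all $u_1,u_2\in H$ and $v_1,v_2\in K$,
$$b(u_1,v_1)-b(u_1,v_2)-b(u_2,v_1)+b(u_2,v_2)\le\gamma\|u_1-u_2\|\,\|v_1-v_2\|.$$

These assumptions cover the following special cases.

**I.** In [12], $K$ is closed and $b$ is a form on $H\times H$, linear in $u$, with $b(u,v)\le\gamma\|u\|\|v\|$ and $b(u,v)-b(u,w)\le b(u,v-w)$. Replacing $u$ by $-u$ turns the last inequality into an equality. Such a form is therefore bounded and bilinear, and (i), (ii) hold.

**II.** If $j$ is proper, convex and lower semicontinuous, we may take $K=\operatorname{dom}j$, $b(u,v)=j(v)$ and $\gamma=0$.

**III.** Assumption (ii) is the usual hypothesis on nondifferentiable friction functionals; see Han and Sofonea [7].

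**Definition 1.1.** Let $0<\alpha\le\beta$, $0<\eta<\xi$ and $\gamma,\mu\ge0$. Problem (1.1) is *admissible* for these constants if (i), (ii) hold and

(a) $T$ is strongly monotone with constant $\alpha$ and Lipschitz with constant $\beta$;

(b) $g$ is strongly monotone with constant $\eta$ and Lipschitz with constant $\xi$;

(c) $A$ is Lipschitz with constant $\mu$.

All problems below are admissible. The excluded case $\eta=\xi$ is the classical one, in which $g-\eta I$ is constant. We write

$$k=\frac\eta\xi,\qquad\delta=\sqrt{1-k^2},\qquad s=\sqrt{\beta^2-\alpha^2},\qquad m=\gamma+\mu.$$

Given $u\in H$, the auxiliary problem of [12] is to find $w$ with $g(w)\in K$ and

$$\langle w-u+\rho Fu,v-g(w)\rangle+\rho b(u,v)-\rho b(u,g(w))\ge0\qquad\text{for all }v\in K.\tag{1.2}$$

Equivalently, $u-\rho Fu\in(g^{-1}+\rho\,\partial\Phi_u)(g(w))$. The operator in parentheses is maximal and strongly monotone, so there is exactly one solution $w=W_\rho(u)$; see [2]. The fixed points of $W_\rho$ are the solutions of (1.1), and Noor's algorithm is

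$$w_{n+1}=W_\rho(w_n).\tag{1.3}$$

Adding two copies of (1.2) and using (ii) gives Noor's estimate

$$\|W_\rho(u_1)-W_\rho(u_2)\|\le\theta(\rho)\|u_1-u_2\|,\tag{1.4}$$

where

$$\theta(\rho)=\frac{t(\rho)+m\rho}{k},\qquad t(\rho)=\sqrt{1-2\alpha\rho+\beta^2\rho^2}=\sqrt{(1-\alpha\rho)^2+s^2\rho^2}.$$

Here $t(\rho)$ is a Lipschitz constant of $I-\rho T$. Since $\theta(0)=1/k>1$, the estimate does not give convergence for small steps. Put

$$\kappa=\alpha-\frac{s\delta+m}{k},\qquad\sigma=\frac{\delta}{\alpha\delta+ks}.$$

The Cauchy–Schwarz inequality gives $t(\rho)\ge k(1-\alpha\rho)+\delta s\rho$, with equality at $\rho=\sigma$. Hence

$$\theta(\rho)\ge1-\kappa\rho,\qquad\theta(\sigma)=1-\kappa\sigma,\qquad t(\sigma)=\frac{s}{\alpha\delta+ks}.\tag{1.5}$$

Thus $\theta(\rho)<1$ for some $\rho>0$ if and only if the following condition holds.

**Condition P.** $\kappa>0$.

Under Condition P, problem (1.1) has a unique solution. As $\theta$ is convex, the set where $\theta<1$ is Noor's interval $(\rho_-,\rho_+)$, where

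$$\rho_\pm=\frac{\alpha-km\pm\sqrt{(\alpha-km)^2-(\beta^2-m^2)\delta^2}}{\beta^2-m^2},\qquad0<\rho_-<\sigma<\rho_+.$$

Condition P follows from Condition L of [12], which reads $\beta\sqrt{1-2\eta+\xi^2}+\xi m<\alpha$. Indeed, with $\zeta=k+i\delta$,

$$\xi k\kappa=\operatorname{Re}\big((\alpha+is)\xi\zeta\big)-\xi m\ge\alpha-\beta|1-\xi\zeta|-\xi m,$$

and $|1-\xi\zeta|^2=1-2\eta+\xi^2$. So Theorem 2.1 below applies under the hypotheses of [12]. We claim nothing new about solvability, for which see also [1].

In the variable $g(u)$, (1.3) is a forward–backward method whose auxiliary operator, or kernel, is $g^{-1}$. This kernel need be neither linear nor a gradient. Cohen [4] treats gradient kernels. Renaud and Cohen [13] allow nonsymmetric ones, under a relation between the main operator and the nonsymmetric part of the kernel. Bùi and Combettes [3] and Giselsson [5] secure convergence by adding a projection step, and Morin, Banert and Giselsson [11] by adding a momentum term. The bounds of Vyas and Bullins [14] contain errors given by loop integrals of the kernel. Le, Mazgouri and Théra [8] obtain convergence of the uncorrected method for small steps when the kernel and the set-valued operator form a monotone pair. In our setting that hypothesis already fails when $K$ is a line in the plane and $g$ is a rotation.

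Our results need no correction step and no relation between $g$ and $K$. The idea of adding a function value to a quadratic Lyapunov function is classical in absolute stability theory; for its use with algorithms, see Lessard, Recht and Packard [9]. We combine it with a quadratic form on the graph of $g$, which lets us compare a small step with a larger one.

## 2. Main Results

We first remove the lower bound on the step. Under Condition P define

$$q(\rho)=\begin{cases}\max\{1-\kappa\rho,\ \sqrt{1-\rho/\sigma}\,\},&0<\rho<\sigma,\\[2pt] \theta(\rho),&\sigma\le\rho<\rho_+.\end{cases}$$

Then $q(\rho)<1$ throughout $(0,\rho_+)$.

**Theorem 2.1.** *Let Condition P hold, and let $u^*$ be the solution of* (1.1).

(a) *If $g(w_0)\in K$, there is a constant $C$, independent of $\rho$ and $n$, such that the iterates* (1.3) *satisfy*
$$\|w_n-u^*\|\le C\,q(\rho)^n\qquad\text{for all }0<\rho<\rho_+.$$

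(b) *For each $\rho\in(0,\rho_+)$ there is $C_\rho$ such that $\|w_n-u^*\|\le C_\rho\,q(\rho)^n\|w_0-u^*\|$ for all $w_0\in H$.*

(c) *If $\rho_n>0$, $\limsup\rho_n<\rho_+$ and $\sum\rho_n=\infty$, then every sequence $w_{n+1}=W_{\rho_n}(w_n)$ converges strongly to $u^*$.*

**Proof.** The first two steps hold for any solution $u^*$ and do not use Condition P.

*Step 1. The error equation.* Put $c=\eta/\xi^2$ and

$$f(x)=c\big[\Phi_{u^*}(g(u^*)+x/c)-\Phi_{u^*}(g(u^*))\big]+\langle Fu^*,x\rangle.$$

The function $f$ is convex and lower semicontinuous, and (1.1) says that $f\ge0=f(0)$. For $u\in H$ and $w=W_\rho(u)$, write

$$e=u-u^*,\quad x=c(g(u)-g(u^*)),\qquad e'=w-u^*,\quad x'=c(g(w)-g(u^*)).$$

Let $\chi=(u-w)/\rho-Fu+Fu^*$. By (1.2) and (ii), with $y=c(v-g(u^*))$,

$$\langle\chi,y-x'\rangle\le f(y)-f(x')+\gamma\|e\|\,\|y-x'\|\qquad\text{for all }y\in H.$$

So $\chi$ is a subgradient at $x'$ of the sum of $f$ and the continuous convex function $\gamma\|e\|\,\|\cdot-x'\|$. The sum rule gives $\chi=p+r_0$ with $p\in\partial f(x')$ and $\|r_0\|\le\gamma\|e\|$. With $r=r_0-A(u)+A(u^*)$ we obtain

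$$e'=e-\rho(h+p),\qquad h=Tu-Tu^*+r,\qquad\|r\|\le m\|e\|.\tag{2.1}$$

*Step 2. Comparison with a larger step.* Consider the quadratic form

$$Q(d,y)=2\langle d,y\rangle-\|y\|^2-k^2\|d\|^2$$

on $H\times H$. If $d=u_1-u_2$ and $y=c(g(u_1)-g(u_2))$, then $\langle d,y\rangle\ge k^2\|d\|^2$ and $\|y\|\le k\|d\|$, so $Q(d,y)\ge0$. In particular $Q(e,x)$, $Q(e',x')$ and $Q(e'-e,x'-x)$ are nonnegative. For $\tau>0$ define

$$D_\tau(u)=k^{-2}\big[Q(e,x)+2\tau f(x)\big]\ge0,\qquad V_\tau(u)=\|e\|^2+D_\tau(u).$$

Both are finite when $g(u)\in K$.

Let $\tau\ge\rho$, $\lambda=\rho/\tau$ and $a=1-\lambda$. If $a>0$, assume $g(u)\in K$. If $a=0$, the terms with the factor $a$ are omitted and $u$ is arbitrary. Put

$$z=e-\tau h,\qquad d=e'-ae,\qquad y=x'-ax.$$

By (2.1), $\|z\|\le k\theta(\tau)\|e\|$ and $d=\lambda z-\rho p$. Substituting the latter in $2\langle d,y\rangle-\|y\|^2$ gives

$$k^2\|d\|^2+Q(d,y)+2\rho\langle p,y\rangle+\|\lambda z-y\|^2=\lambda^2\|z\|^2.\tag{2.2}$$

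Every quadratic form $R$ satisfies

$$R(X'-aX)=\lambda R(X')-\lambda aR(X)+aR(X'-X).\tag{2.3}$$

Hence $Q(d,y)\ge\lambda[Q(e',x')-aQ(e,x)]$. Since $f$ is convex and $f(0)=0$, we also have

$$\langle p,y\rangle\ge f(x')-f(ax)\ge f(x')-af(x).$$

Inserting these two bounds in (2.2), and using $\rho=\lambda\tau$, we obtain the basic inequality

$$\|e'-ae\|^2+\lambda D_\tau(w)\le\lambda^2\theta(\tau)^2\|e\|^2+\lambda aD_\tau(u).\tag{2.4}$$

By (2.3) for the squared norm, it can also be written as

$$V_\tau(w)+\frac a\lambda\|w-u\|^2\le aV_\tau(u)+\lambda\theta(\tau)^2\|e\|^2.\tag{2.5}$$

*Step 3. Constant steps.* For $\rho\ge\sigma$, (a) and (b) follow from (1.4). Let $\rho<\sigma$. Take $\tau=\sigma$, $q=q(\rho)$ and $\varepsilon=q-a$. Since $q\ge\sqrt a>a$, we have $\varepsilon>0$. By (1.5), $\varepsilon\ge1-\kappa\rho-a=\lambda\theta(\sigma)$. The Cauchy–Schwarz inequality gives

$$\|e'\|^2\le(a\|e\|+\|d\|)^2\le q\big(a\|e\|^2+\|d\|^2/\varepsilon\big).$$

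Put $\ell=q\lambda/\varepsilon$. Using (2.4) and then $a\le q^2$, we get

$$\|e'\|^2+\ell D_\sigma(w)\le q^2\|e\|^2+\ell aD_\sigma(u)\le q^2\big(\|e\|^2+\ell D_\sigma(u)\big).$$

Moreover $\ell=(1-a)/(1-a/q)\le1+\sqrt a\le2$. This proves (a), with

$$C^2=\|w_0-u^*\|^2+2D_\sigma(w_0).$$

For arbitrary $w_0$, (2.5) with $\tau=\rho$ gives $V_\rho(w_1)\le\theta(\rho)^2\|w_0-u^*\|^2$. Since $D_\sigma\le(\sigma/\rho)D_\rho$, part (b) follows by applying (a) with initial point $w_1$.

*Step 4. Variable steps.* After discarding finitely many terms, we may assume that $g(w_0)\in K$ and that $\rho_n\le\bar\rho$ for some $\bar\rho\in[\sigma,\rho_+)$. Let $\bar\theta<1$ be the maximum of $\theta$ on $[\sigma,\bar\rho]$. If $\rho_n\le\sigma$, use (2.5) with $\tau=\sigma$. Otherwise use it with $\tau=\rho_n$, and note that $V_\sigma\le V_{\rho_n}$. In both cases

$$V_\sigma(w_{n+1})\le\big(1-(1-\bar\theta^2)\rho_n/\bar\rho\big)V_\sigma(w_n).$$

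As $\sum\rho_n=\infty$, this proves (c). ∎

Our next result shows that Theorem 2.1 cannot be improved, except possibly when $\beta/\alpha$ is very close to one.

**Theorem 2.2.** *Fix constants satisfying Condition P.*

(a) *If*
$$\rho_+(\alpha\delta-ks)\le\delta,\tag{2.6}$$
*there are an admissible linear problem in $\mathbb R^4$ and an initial point for which* (1.3) *fails to converge for every $\rho\ge\rho_+$.*

(b) *If* (2.6) *fails, there is $\varepsilon>0$ such that* (1.3) *converges for all admissible problems, all initial points and all $0<\rho<\rho_++\varepsilon$.*

(c) *If $\beta/\alpha\ge3/\sqrt8$, then* (2.6) *holds and*
$$q(\rho)=\begin{cases}1-\kappa\rho,&0<\rho\le\sigma,\\ \theta(\rho),&\sigma\le\rho<\rho_+.\end{cases}$$
*Moreover, for each $\rho\in(0,\rho_+)$ there are an admissible linear problem in $\mathbb R^2$ or $\mathbb R^4$ and a point $w_0\ne u^*$ such that $\|w_n-u^*\|=q(\rho)^n\|w_0-u^*\|$ for all $n$.*

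**Proof.** We use two examples. In both, $u^*=0$ and the inner product is the real part of the Hermitian one.

*First example.* Let $H=\mathbb C$, $K=\mathbb R$, $\zeta=k+i\delta$, and

$$g(u)=\xi\bar\zeta u,\quad Tu=(\alpha+is)u,\quad A(u)=\mu\bar\zeta u,\quad b(u,v)=-\gamma\langle\bar\zeta u,v\rangle.$$

This problem is admissible. Here (1.2) says that $w\in\mathbb R\zeta$ and $\operatorname{Re}w=\operatorname{Re}(u-\rho Tu+\rho m\bar\zeta u)$. Starting from $w_0=\zeta$, we find

$$w_n=(1-\kappa\rho)^nw_0.\tag{2.7}$$

*Second example.* For $\tau>0$, squaring shows that

$$|1-\alpha\tau|\le k\,t(\tau)\iff\delta|1-\alpha\tau|\le ks\tau\iff\tau\ge\sigma\ \text{ and }\ \tau(\alpha\delta-ks)\le\delta.\tag{2.8}$$

Let $\tau$ satisfy these conditions. Choose $\omega\in\mathbb C$ with $|\omega|=1$ and $k\,t(\tau)\operatorname{Re}\omega=1-\alpha\tau$. On $H=\mathbb C^2$ consider the unitary matrices

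$$G=\begin{pmatrix}k&\delta\\-\delta&k\end{pmatrix},\qquad U=\begin{pmatrix}\omega&0\\0&\bar\omega\end{pmatrix}G.$$

Put $K=\mathbb C\times\{0\}$ and

$$g=\xi G,\quad T=\tau^{-1}(I-t(\tau)U),\quad A=\mu U,\quad b(u,v)=-\gamma\langle Uu,v\rangle.$$

Since $U+U^*=2k(\operatorname{Re}\omega)I$, we have $T+T^*=2\alpha I$ and $T^*T=\beta^2I$. So the problem is admissible.

Let $w_0=(k,\delta)$, so that $Gw_0=(1,0)$ and $Uw_0=(\omega,0)$. Now (1.2) says that $w\in\mathbb Cw_0$ and that $w$ has the same first coordinate as

$$u-\rho(T-mU)u=u-\frac\rho\tau\big(u-k\theta(\tau)Uu\big).$$

Consequently

$$w_n=\Big(1-\frac\rho\tau+\frac\rho\tau\,\theta(\tau)\,\omega\Big)^nw_0.\tag{2.9}$$

(a) *Failure of large steps.* By (2.6) we may take $\tau=\rho_+$, and then $\theta(\tau)=1$. For $\rho\ge\rho_+$, the multiplier in (2.9) has modulus at least $\rho/\tau-(\rho/\tau-1)=1$. Hence $w_n$ does not tend to $0$, which is the only possible limit.

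(b) *Passing the endpoint.* We claim that, for some $\varepsilon>0$,

$$\|w_2-u^*\|\le(1-\varepsilon)\|w_0-u^*\|$$

for all admissible problems, all $w_0$ and all $\rho\in[\rho_+,\rho_++\varepsilon]$. Together with Theorem 2.1, this gives (b).

Suppose not, and write $e_i=w_i-u^*$. Then there is a sequence of problems, initial points and steps along which $\rho\to\rho_+$ and $\liminf\|e_2\|/\|e_0\|\ge1$. Apply Steps 1 and 2 above with $\tau=\rho$ to the first two iterations, and index the resulting vectors so that $e_{i+1}=z_i-\rho p_{i+1}$ and $p_{i+1}\in\partial f(x_{i+1})$. For $i=0,1$, (2.2) reads

$$k^2\|e_{i+1}\|^2+Q(e_{i+1},x_{i+1})+2\rho\langle p_{i+1},x_{i+1}\rangle+\|z_i-x_{i+1}\|^2=\|z_i\|^2\le k^2\theta(\rho)^2\|e_i\|^2.$$

All terms on the left are nonnegative. Also

$$\langle p_1,x_2\rangle\le\langle p_1,x_1\rangle+f(x_2)-f(x_1)\le\langle p_1,x_1\rangle+\langle p_2,x_2\rangle.$$

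These relations between vectors are homogeneous, so we may divide all vectors by $\|e_0\|$. Since $\theta(\rho)\to1$, we obtain

$$\|e_1\|\to1,\qquad\|z_0\|,\|z_1\|\to k,\qquad\|z_1-x_2\|\to0,\qquad\langle p_1,x_2\rangle\le o(1).$$

As $\rho p_1=z_0-e_1$, it follows that $\langle e_1,z_1\rangle\ge\langle z_0,z_1\rangle-o(1)$. With $\hat z=z_1/\|z_1\|$, this gives $\langle e_1,\hat z\rangle\ge-k-o(1)$.

Put $t_+=t(\rho_+)=k-m\rho_+$ and $y=e_1-\rho(Tw_1-Tu^*)$, normalized in the same way. Then $\|y\|\le t_++o(1)$, while (2.1) gives

$$\langle y,\hat z\rangle\ge\|z_1\|-\rho m\|e_1\|=t_++o(1).$$

Thus $\|y-t_+\hat z\|\to0$. By the strong monotonicity of $T$,

$$1-\alpha\rho_++o(1)\ge\langle e_1,y\rangle\ge-kt_+-o(1).$$

So $\alpha\rho_+-1\le kt_+$. If $\alpha\rho_+>1$, this implies (2.6) by (2.8). If $\alpha\rho_+\le1$, (2.6) is immediate. In either case we have a contradiction.

(c) *The exact rate.* The hypothesis means that $\alpha\le2\sqrt2\,s$. Both $k^2+2\delta^2=2-k^2$ and $2k^2+\delta^2=1+k^2$ are at least $2\sqrt2\,k\delta$. Therefore

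$$k(\alpha\delta+ks)\le2s,\qquad k(\alpha\delta-ks)\le s.\tag{2.10}$$

The first inequality and (1.5) give $\theta(\sigma)\ge1/2$, that is, $\kappa\sigma\le1/2$. So for $\rho\le\sigma$,

$$1-\kappa\rho\ge1-\frac{\rho}{2\sigma}\ge\sqrt{1-\rho/\sigma}.$$

This proves the formula for $q$.

If (2.6) failed, we would have $\alpha\rho_+-1>ks\rho_+/\delta$. The second inequality in (2.10) would then give

$$t(\rho_+)>\frac{s\rho_+}{\delta}\ge\frac{k\rho_+(\alpha\delta-ks)}{\delta}>k,$$

contrary to $\theta(\rho_+)=1$. So (2.6) holds, and every $\tau\in[\sigma,\rho_+]$ satisfies the conditions in (2.8). The rate is attained by (2.7) when $\rho\le\sigma$, and by (2.9) with $\tau=\rho$ when $\rho\ge\sigma$. ∎

**Remark 2.1.** In case (c), the graph of the exact rate follows the tangent from the point $(0,1)$ to the graph of $\theta$, and then follows $\theta$ itself. For example, let $\alpha=4$, $\beta=5$, $k=4/5$ and $m=0$. Noor's interval is approximately $(0.054,0.266)$, and the exact range is approximately $(0,0.266)$. The exact rate is $1-7\rho/4$ for $\rho\le1/8$.

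The gain does not come from a better Lipschitz estimate. In the first example with $m=0$, the map $W_\rho(u)=k^{-1}\zeta\operatorname{Re}(u-\rho Tu)$ has norm exactly $\theta(\rho)$ for every $\rho$.

If $\kappa<0$, the first example is still admissible, and (2.7) diverges for every step. There remains the case $\kappa=0$, in which Noor's interval is empty.

**Theorem 2.3.** *Let $\kappa=0$, and suppose that* (1.1) *has a solution. Then for every $0<\rho<\sigma$ and every $w_0\in H$, the sequence* (1.3) *converges weakly to a solution.*

**Proof.** Let $u^*$ be any solution. Since $\theta(\sigma)=1$, (2.5) with $\tau=\sigma$ gives, for $n\ge1$,

$$V_\sigma(w_{n+1})+\frac a\lambda\|w_{n+1}-w_n\|^2+\lambda D_\sigma(w_n)\le V_\sigma(w_n).$$

Hence $w_{n+1}-w_n\to0$ and $D_\sigma(w_n)\to0$, and $\|w_n-u^*\|^2=V_\sigma(w_n)-D_\sigma(w_n)$ converges.

Put $\bar w_n=W_\sigma(w_n)$. The monotonicity of $\partial\Phi_{w_n}$, applied to the auxiliary problems with steps $\rho$ and $\sigma$, gives

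$$\langle w_{n+1}-\bar w_n,\,g(w_{n+1})-g(\bar w_n)\rangle\le\frac a\lambda\langle w_n-w_{n+1},\,g(w_{n+1})-g(\bar w_n)\rangle.$$

Thus $k\|w_{n+1}-\bar w_n\|\le(a/\lambda)\|w_{n+1}-w_n\|$, and so $w_n-W_\sigma(w_n)\to0$.

By (1.4), $W_\sigma$ is nonexpansive. Browder's demiclosedness principle [2] then shows that every weak cluster point of $(w_n)$ is a fixed point of $W_\sigma$, that is, a solution. Since the distance from $w_n$ to each solution converges, Opial's lemma [2] gives weak convergence. ∎

Finally we explain why the contraction argument cannot reach small steps. Let $M$ be a maximal monotone operator, and consider the inclusion $0\in Tu+M(g(u))$ with the iteration

$$w_n-\rho Tw_n\in w_{n+1}+\rho M(g(w_{n+1})).\tag{2.11}$$

We again write $w_{n+1}=W_\rho(w_n)$. Estimate (1.4) remains true with $m=0$, because its proof needs only the monotonicity of $M$. So Condition P still gives a unique solution $u^*$.

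In this larger class Noor's interval is exact. Given $\rho$, take $H=\mathbb C$, $Tu=(\alpha+is)u$, $g(u)=\xi\zeta u$ and $Mv=i\delta v/(\rho\xi)$. Since $1+i\delta\zeta=k\zeta$, we get $|w_{n+1}|=\theta(\rho)|w_n|$.

In finite dimensions we can say precisely which operators $M$ admit small steps. Call $\rho$ *stable* if there are $C$ and $q<1$ such that $\|w_n-u^*\|\le Cq^n\|w_0-u^*\|$ for all $w_0$ and $n$.

**Theorem 2.4.** *For a maximal monotone operator $M$ on $\mathbb R^N$, the following are equivalent.*

(a) *$M=\partial j$ for a proper convex lower semicontinuous function $j$.*

(b) *For all $T,g$ satisfying Condition P with $m=0$, every $\rho\in(0,\rho_+)$ is stable for* (2.11).

(c) *For all affine $T,g$ satisfying Condition P with $m=0$, there are arbitrarily small stable steps.*

**Proof.** Theorem 2.1(b) and special case II show that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails. We construct $T$ and $g$ that violate (c).

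*A nonsymmetric derivative.* The resolvent $J=(I+M)^{-1}$ is firmly nonexpansive, hence differentiable almost everywhere. Suppose that $J'$ were symmetric almost everywhere. Then the mollifications of $J$ would be gradients, and so would their locally uniform limit $J$. Its potential would be convex, since $J$ is monotone. By a theorem of Moreau [10], a nonexpansive gradient of a convex function equals $(I+\partial j)^{-1}$ for some proper convex lower semicontinuous $j$. This would give (a).

Hence there is a point $y_0$ at which $L=J'(y_0)$ exists and is not symmetric. As $L$ is monotone, $\ker L=\ker L^{\mathsf T}$. With $E=\operatorname{ran}L$, we therefore have $L=L_1\oplus0$ on $E\oplus E^\perp$, where $L_1$ is invertible and not symmetric.

*The data.* Put $B=L_1^{-1}-I$ and $S=(B-B^{\mathsf T})/2\ne0$. Then $\operatorname{tr}(BS)=\operatorname{tr}(S^2)<0$. So for small $\varepsilon>0$, the matrix $G_1=\varepsilon I+S$ satisfies

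$$\varepsilon\dim E+\operatorname{tr}(BG_1)<0.\tag{2.12}$$

Let $G=G_1\oplus I$, $v_0=J(y_0)$ and $p_0=y_0-v_0\in M(v_0)$. Define

$$g(u)=v_0+Gu,\qquad Tu=\varepsilon u-p_0.$$

Both maps are strongly monotone and Lipschitz. Here $\alpha=\beta=\varepsilon$, so $\kappa=\varepsilon>0$, and $u^*=0$.

*Instability.* Fix $\rho$, and let $w=W_\rho(u)$ and $p=(u-\rho Tu-w)/\rho\in M(g(w))$. By (1.4), both $w$ and $p-p_0=((1-\rho\varepsilon)u-w)/\rho$ are $O(\|u\|)$. Since $g(w)=J(g(w)+p)$,

$$Gw=L(Gw+p-p_0)+o(\|u\|)\qquad(u\to0).$$

The component of $w$ in $E^\perp$ is therefore $o(\|u\|)$. The components in $E$ satisfy

$$(I+\rho BG_1)w_E=(1-\rho\varepsilon)u_E+o(\|u\|).$$

For all small $\rho$ it follows that $W_\rho$ is differentiable at $0$, with

$$W_\rho'(0)=(1-\rho\varepsilon)(I+\rho BG_1)^{-1}\oplus0.$$

The determinant of the first block is $1-\rho\big(\varepsilon\dim E+\operatorname{tr}(BG_1)\big)+O(\rho^2)$. By (2.12) it exceeds $1$ for all small $\rho>0$, so $W_\rho'(0)$ has an eigenvalue of modulus greater than $1$. For a stable step, the chain rule would give $\|W_\rho'(0)^n\|\le Cq^n$. Hence no sufficiently small step is stable. ∎

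**Remark 2.2.** To choose a step in $(\rho_-,\rho_+)$ one needs information about the constants. By Theorem 2.1(c), the following version uses none of them and converges strongly whenever Condition P holds.

**Algorithm 2.1.**

(a) Choose any $w_0\in H$.

(b) For $n=0,1,\dots$, let $w_{n+1}$ solve (1.2) with $u=w_n$ and $\rho=(n+1)^{-1/2}$.

**Remark 2.3.** Theorems 2.1, 2.3 and 2.4 do not require $\beta/\alpha\ge3/\sqrt8$. For $1\le\beta/\alpha<3/\sqrt8$, Theorem 2.2 still decides whether $\rho_+$ is the true upper endpoint. We have not found that endpoint when (2.6) fails. Nor have we found the exact rate at steps $\rho<\sigma$ with $\sqrt{1-\rho/\sigma}>1-\kappa\rho$, or at steps with $\rho(\alpha\delta-ks)>\delta$.
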